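# Transfer Learning for High-dimensional Linear Regression with Dependent Samples: The Minimax Cost of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies transfer learning for an $s$-sparse regression vector when every study follows a Gaussian linear model, but the auxiliary samples may depend on the primary sample. There are $n_0$ primary observations and $K\ge2$ auxiliary studies of size $n\ge n_0$, at least one of which is informative. We assume a common well-conditioned design covariance, bounded coefficient vectors and mild dimension conditions. If an informative study is known, dependence leaves the optimal rate unchanged. If none is known, the cost of adaptation rises from $\log K/n_0$ to
$$\frac{\log K}{n_0}+\frac{\rho s}{\sqrt{n_0n}}+\frac{s^2}{n_0n},$$
capped at the error of ignoring the auxiliary data. Here $\rho^2$ is the fraction of the primary noise variance on which the auxiliary samples may depend. We prove a minimax lower bound and give a polynomial-time procedure that attains the uncapped rate. In an isotropic submodel with fixed $K$, sparse auxiliary coefficients and $s\log p=o(n_0)$, the minimax risk is $(2+o(1))(1-1/K)\rho s/\sqrt{n_0n}$ whenever this term dominates.

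## 1. Introduction

Studies that are similar enough to be combined are often not independent. They may share subjects, laboratories or preprocessing steps, and the resulting dependence is seldom recorded.

Li, Cai and Li (2020), hereafter LCL, developed a minimax theory of transfer learning for sparse regression. Their Trans-Lasso builds candidate estimators from the auxiliary studies and aggregates them on held-out primary data, which makes ignorance of the informative studies very cheap. The argument needs the held-out data to be independent of the candidates. LCL observe that independence across studies is doubtful in their own gene expression application, where one donor supplies several tissues. We determine how far their guarantees extend when the dependence is unknown.

### 1.1 Transfer Learning with Dependent Samples

We observe
$$y^{(k)}=X^{(k)}w^{(k)}+\epsilon^{(k)},\qquad k=0,1,\dots,K.\tag{1}$$
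The primary sample, $k=0$, has size $n_0$ and coefficient vector $w^{(0)}=\beta\in\mathbb R^p$, with $\|\beta\|_0\le s$. Each auxiliary sample has size $n$. The informative set is
$$\mathcal A=\{1\le k\le K:\|\beta-w^{(k)}\|_1\le h\}.$$

The auxiliary samples may depend in any way on the primary design and on a part of the primary noise. Specifically,
$$\epsilon^{(0)}=\epsilon'+\epsilon'',\qquad \epsilon'\sim N(0,\Gamma),\quad \epsilon''\sim N(0,I-\Gamma),\quad \operatorname{Tr}\Gamma\le\rho^2n_0,\tag{2}$$
where $\rho\in[0,1]$ and $\Gamma$ is an unknown diagonal matrix with entries in $[0,1]$. The vector $\epsilon'$ is independent of $X^{(0)}$. The vector $\epsilon''$ is independent of $X^{(0)}$, $\epsilon'$ and the auxiliary samples, taken jointly.

For $\rho=1$, (2) places no restriction on the dependence. For $\rho=0$, only dependence on the primary covariates is allowed. If the dependence comes from $m$ unidentified primary subjects, (2) holds with $\rho^2=m/n_0$.

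Suppose that $|\mathcal A|\ge a$ and that any $a$ auxiliary samples are mutually independent. The second requirement is vacuous in the main case $a=1$. Write
$$N=an,\qquad L=\binom Ka,\qquad \lambda_0=\sqrt{\frac{\log p}{n_0}},\qquad \psi=h\lambda_0\wedge h^2,\qquad r=\frac{s}{\sqrt{n_0N}}.$$
For independent samples and $a$ known informative studies, the optimal squared error found by LCL is $s\log p/N+\psi$, capped at the error attainable without auxiliary data. We call this the oracle rate.

### 1.2 Our Contributions

The table gives the optimal term to be added to the oracle rate when $a=1$, under Conditions 1 and 2 below. Each total is capped at $1\wedge(s\log p/n_0)$.

| Informative study | Samples | Added term |
|---|---|---|
| unknown | independent (the known benchmark) | $\log K/n_0$ |
| known | dependent (Theorem 1) | $0$ |
| unknown | dependent (Theorems 2 and 3) | $\log K/n_0+\rho r+r^2$ |
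| unknown | dependent, non-informative ones arbitrary, $s\log p\le c_0n_0$ (Theorem 5) | $\log K/n_0+\rho^2s\log p/n_0$ |

The third row is the main result. Dependence alone costs nothing, and ignorance of $\mathcal A$ alone costs little. Together they produce a term in which the auxiliary sample size is replaced by its geometric mean with $n_0$.

The difference can be polynomial. Take $K=2$, $h=0$, $\rho=1$, $s=n_0$, $n=n_0^2$ and $p=n_0^3$. The minimax risk is of order $\log n_0/n_0$ under independence and of order $n_0^{-1/2}$ under dependence. The term $r^2$ shows that dependence on the primary covariates alone can rule out consistent estimation. In an isotropic sparse submodel where $\rho r$ dominates, Theorem 4 gives the exact constant $2(1-1/K)$.

### 1.3 Related Literature

The theory of LCL has been extended to generalized linear models (Tian and Feng, 2023) and to covariate shift (He et al., 2024). Limits on adaptation to unknown sources were studied by Hanneke and Kpotufe (2022). The closest result is due to Chakraborty and Maity (2026). For a $d$-dimensional parameter and a fixed number of sources, at least two, they show that adaptation multiplies the oracle risk by a worst-case factor of order $1\vee n/(dn_0)$. This corresponds to the $\log K/n_0$ term above. All these works use independent samples.

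The rate $\log K/n_0$ for model selection aggregation is due to Tsybakov (2003). It is attained by the Q-aggregation of Dai, Rigollet and Zhang (2012), which LCL use. That dependence biases validation is well known from covariance penalties (Efron, 2004) and adaptive data analysis (Blum and Hardt, 2015; Russo and Zou, 2016). Our lower bound shows that no procedure can remove this bias when the dependence is unknown, even though each study has exactly its assumed distribution.

Our penalty is a worst-case form of Efron's. Its analysis compares the Lasso with its noiseless version, as in van de Geer (2018).

### 1.4 Organization and Notation

Section 2 treats known informative samples and Section 3 treats unknown ones. Section 4 gives the sharp constant and the result for adversarial samples. Section 5 discusses limitations, and the proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean and operator norms. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\kappa$ in Condition 1 and on the tuning constants. The numbering of results in LCL follows their June 2020 preprint.

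## 2. Estimation When Informative Samples Are Known

### 2.1 An Oracle Algorithm

For a set $G$ of $a$ auxiliary studies, let $(X_G,y_G)$ be their pooled sample.

> **Algorithm 1.** Input: the primary sample and a set $G\subseteq\mathcal A$ of size $a$.
>
> *Step 1.* With $\lambda=c_1\sqrt{\log p/N}$, compute
> $$\hat w_G\in\arg\min_w\Big\{\frac1{2N}\|y_G-X_Gw\|^2+\lambda\|w\|_1\Big\}.\tag{3}$$
> *Step 2.* Let $\tilde\delta$ minimize $\|\delta\|_1$ subject to
> $$\Big\|\frac1{n_0}X^{(0)\top}y^{(0)}-\frac1NX_G^\top(y_G+X_G\delta)\Big\|_\infty\le c_2\lambda_0,$$
> with $\tilde\delta=0$ if the constraint is infeasible. Output $\tilde\beta_G=\hat w_G+\tilde\delta$.

Step 2 applies the Dantzig selector (Candès and Tao, 2007) to the moment equation that LCL use for exactly sparse contrasts. It never multiplies a primary quantity by an auxiliary one, so the joint law of the two samples plays no role.

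### 2.2 Theoretical Properties

**Condition 1.** For each $0\le k\le K$, the rows of $X^{(k)}$ are i.i.d. $N(0,\Sigma)$, where $\Sigma$ is unknown and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. The noise $\epsilon^{(k)}\sim N(0,I)$ is independent of $X^{(k)}$, and $\|w^{(k)}\|\le1$.

**Condition 2.** We have $K\ge2a$, $N\ge n_0$, $h\lambda_0\le1$, $p\ge s^2\vee p_0$ and $\log p+\log L\le c_0n_0$. Here $p_0$ is a sufficiently large constant and $c_0$ a sufficiently small one.

Let $\mathcal P_a=\mathcal P_a(s,h,\rho)$ be the set of joint laws that satisfy (1), (2) and Condition 1, have $\|\beta\|_0\le s$ and $|\mathcal A|\ge a$, and make any $a$ auxiliary samples mutually independent. For a class $\mathcal P$, put
$$\mathcal R(\mathcal P)=\inf_{\hat\beta}\sup_{P\in\mathcal P}\mathbb E_P\|\hat\beta-\beta\|^2.$$
The out-of-sample prediction error $\|\Sigma^{1/2}(\hat\beta-\beta)\|^2$ differs from this loss by a factor of at most $\kappa$.

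**Theorem 1 (Oracle rate under dependence).** *Assume Condition 2 and let $c_1,c_2$ be sufficiently large. For every law in $\mathcal P_a$ and every $G\subseteq\mathcal A$ of size $a$, with probability at least $1-C/p$,*
$$\|\tilde\beta_G-\beta\|^2\le C\Big(\frac{s\log p}{N}+\psi\Big).$$

The bound holds for $\rho=1$ and allows $s$ to exceed $n_0$.

## 3. Unknown Set of Informative Samples

### 3.1 A Penalized Trans-Lasso Algorithm

A candidate that has fitted $t$ coordinates carries noise of norm about $\sqrt{t/N}$. If this noise is aligned with the primary noise, the candidate's loss on the primary sample is understated by about $\rho t/\sqrt{n_0N}$. Alignment with the primary design contributes up to $t^2/(n_0N)$. We therefore use the penalty
$$\pi(t)=\frac tN+\frac{\rho t}{\sqrt{n_0N}}+\frac{t^2}{n_0N}.$$
Non-informative studies need not be sparse, so $t$ must be estimated.

> **Algorithm 2.** Input: all samples, $a$ and $\rho$.
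>
> *Step 1.* For every set $G$ of $a$ auxiliary studies, compute $\hat w_G$ by (3), and put
> $$\hat z_G=\frac{X_G^\top(y_G-X_G\hat w_G)}{N\lambda},\qquad \hat t_G=\#\{j:|\hat z_{G,j}|>1/4\}.$$
> *Step 2.* Over these $G$ and all $\delta$ with $\lambda_0\|\delta\|_1\le1$, let $(\hat G,\hat\delta)$ minimize
> $$\frac1{n_0}\|y^{(0)}-X^{(0)}(\hat w_G+\delta)\|^2+c_2\lambda_0\|\delta\|_1+c_3\pi(\hat t_G).\tag{4}$$
> Output $\hat\beta$, the projection of $\hat w_{\hat G}+\hat\delta$ onto the unit ball.

The algorithm uses neither $s$ nor $h$, and $\rho=1$ is always a valid input. It solves $2L$ convex programs, which is $2K$ when $a=1$.

### 3.2 Theoretical Properties

**Theorem 2 (Convergence rate).** *Assume Condition 2 and let $c_1,c_2,c_3$ be sufficiently large. For every law in $\mathcal P_a$ and every $0\le u\le c_0n_0$, with probability at least $1-Ce^{-u}$,*
$$\|\hat\beta-\beta\|^2\le C\Big(\frac{s\log p}N+\psi+\frac{\log L+u}{n_0}+\rho r+r^2\Big).$$

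No separation between informative and non-informative studies is assumed. The last two terms have no factor $\log p$. In the error of the Lasso, that factor comes from shrinkage bias, which is deterministic and so cannot correlate with the primary data.

**Remark 1.** If the primary sample is independent of the auxiliary samples, the same proof with $\pi(t)=t/N$ gives the bound without $\rho r+r^2$. This is the benchmark that results from combining Theorem 1 and Lemma 1 of LCL.

We next show that both additional terms are necessary. Define
$$\varphi=1\wedge\frac{s\log p}{n_0}\wedge\Big\{\frac{s\log p}N+\psi+\frac{\log(K/a)}{n_0}+\frac{\rho s}{\sqrt{n_0N}}+\frac{s^2}{n_0N}\Big\}.$$

**Theorem 3 (Minimax lower bound).** *Under Condition 2,*
$$\inf_{\hat\beta}\sup_{P\in\mathcal P_a}P\big(\|\hat\beta-\beta\|^2\ge c\varphi\big)\ge\frac14.$$
*This remains true if $\Sigma=I$ and all $K$ auxiliary samples are mutually independent.*

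**Corollary 1.** *Under Condition 2, $\mathcal R(\mathcal P_1)\asymp\varphi$. For general $a$,*
$$c\varphi\le\mathcal R(\mathcal P_a)\le C\big(\varphi+\log L/n_0\big).$$

The lower bound uses two constructions.

When $s\lesssim n_0$, an informative study resembles the primary study because they share a signal. We make a non-informative study resemble it equally well because they share noise, and the two explanations lead to the same distribution of the data. In this construction all designs are independent, and the informative studies are independent of the primary sample. Given the designs, the noise variables are jointly Gaussian, with typical cross-correlations of order only $\rho\sqrt{s/(n_0N)}$.

When $s\gg n_0$, we use optimal transport on a sphere. The noise of an informative study is arranged to cancel its resemblance to the primary sample, while keeping its exact Gaussian law.

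**Remark 2.** Suppose that Condition 2 holds, $K$ is fixed, $h=0$, $n_0\to\infty$ and $s\log p=o(N)$. Under independence, the minimax risk tends to zero. Under (2), for any $\rho\in[0,1]$, Corollary 1 shows that it tends to zero if and only if $s^2=o(n_0N)$.

**Remark 3.** Dependence also limits the gain from pooling. Take $n=n_0\ge s$, $K=2a$, $h=0$ and $\rho=1$. For $\log^2p\le a\le s^{2/3}$, the bounds in Corollary 1 match and give the rate $s/(n_0\sqrt a)$. The oracle rate is $s\log p/(n_0a)$.

## 4. Extensions to Sharp Constants and Adversarial Samples

### 4.1 The Sharp Constant

Let $\mathcal P^\circ\subset\mathcal P_1(s,0,\rho)$ consist of the laws with $\Sigma=I$ and $\|w^{(k)}\|_0\le s$ for all $k$.

**Theorem 4 (Exact asymptotic minimax risk).** *Fix $K\ge2$, and assume Condition 2 with $a=1$ and $h=0$. If*
$$\frac{s\log p}{n_0}\to0\qquad\text{and}\qquad\frac{s\log p}{n}+\frac1{n_0}=o(\rho r),$$
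*then*
$$\mathcal R(\mathcal P^\circ)=(2+o(1))\Big(1-\frac1K\Big)\frac{\rho s}{\sqrt{n_0n}}.$$

The constant has a geometric meaning. The primary sample can decide between two candidates whose squared distance exceeds $4\rho r$. In the least favorable case, the $K$ candidates form a regular simplex with that squared edge length. The minimax risk is the squared circumradius of this simplex.

### 4.2 Adversarial Auxiliary Samples

The aggregation bound of LCL puts no distributional conditions on the non-informative samples. Under dependence, such conditions affect the rate.

Let $\mathcal P_a^{\rm adv}$ be defined like $\mathcal P_a$, except that (1) and Condition 1 are required only for the primary sample and for some unknown set of $a$ mutually independent informative samples. The other samples are arbitrary, subject to (2).

**Theorem 5 (Adversarial samples).** *Assume Condition 2 and $s\log p\le c_0n_0$. There is an estimator such that, for every law in $\mathcal P_a^{\rm adv}$ and $0\le u\le c_0n_0$, with probability at least $1-Ce^{-u}-C/p$,*
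$$\|\hat\beta-\beta\|^2\le C\Big(\frac{s\log p}N+\psi+\frac{\log L+u}{n_0}+\frac{\rho^2s\log p}{n_0}\Big).$$
*Conversely,*
$$\inf_{\hat\beta}\sup_{P\in\mathcal P_a^{\rm adv}}P\Big\{\|\hat\beta-\beta\|^2\ge c\Big(\varphi+\frac{\rho^2s\log p}{n_0}\Big)\Big\}\ge\frac14.$$

Thus, for $\rho$ bounded away from zero, no procedure improves on the primary-only rate uniformly over this class.

## 5. Discussion

The oracle rate of LCL survives arbitrary dependence between the primary and auxiliary samples, but their small cost of adaptation does not. This does not contradict their Theorem 3, which is derived for independent samples under a separation condition.

Three limitations remain. For $a>1$, our bounds differ in having $\log\binom Ka$ in one and $\log(K/a)$ in the other. The upper bounds use Gaussian designs with a common covariance. Finally, the lower bounds use worst-case couplings with $\Gamma=\rho^2I$, and we do not claim them for the narrower model in which all dependence is within independent donors. When donors are identified, one can hold out whole donors and restore independent validation.

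## Appendix A. Proofs in Section 2

### A.1 Two lemmas

For a subspace $E\subseteq\mathbb R^p$ and $t\ge1$, define the norm
$$[v]_{E,t}=\sqrt t\,\|v\|+\sqrt{\log p}\,\min_{e\in E}\|v-e\|_1.$$

**Lemma 1.** *Let $E$ be deterministic, $x\ge1$ and $t\ge\dim E+x$. Let $g$ be a centered Gaussian vector with covariance at most $\kappa I$, and let $X$ have $m$ i.i.d. $N(0,\Sigma)$ rows. With probability at least $1-Ce^{-x}$, for all $v$,*
$$|g^\top v|\le C[v]_{E,t},\qquad \big|\|Xv\|-\sqrt m\,\|\Sigma^{1/2}v\|\big|\le C[v]_{E,t}.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $E$. For every $e\in E$,
$$|g^\top v|\le\|\Pi g\|\,\|v\|+\|(I-\Pi)g\|_\infty\|v-e\|_1.$$
The two random factors have expectations at most $C\sqrt t$ and $C\sqrt{\log p}$. Hence the unit ball $B$ of $[\cdot]_{E,t}$ satisfies $\mathbb E\sup_{v\in B}g^\top v\le C$. Its Euclidean radius is at most $x^{-1/2}$, so Gaussian concentration gives the first claim.

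For the second, we use the inequality of Liaw et al. (2017). If $A$ is a standard Gaussian matrix with $m$ rows, and $S$ is a symmetric set of Gaussian width $w$ and radius $R$, then
$$\sup_{v\in S}\big|\|Av\|-\sqrt m\|v\|\big|\le C(w+R\sqrt x)$$
with probability at least $1-2e^{-x}$. Apply this to $S=\Sigma^{1/2}B$. ∎

Fix $G$ and let $\bar w$ be the average of $w^{(k)}$ over $k\in G$. Define the deterministic objects
$$w^\circ=\arg\min_w\Big\{\tfrac12\|\Sigma^{1/2}(w-\bar w)\|^2+\lambda\|w\|_1\Big\},\qquad z=\frac{\Sigma(\bar w-w^\circ)}{\lambda},\qquad T=\{j:|z_j|>\tfrac12\}.$$

**Lemma 2.** *Let $1\le x\le3c_0N$, $t=|T|+x$, $v=\hat w_G-w^\circ$ and $[\cdot]=[\cdot]_{\mathbb R^T,t}$. If $c_1$ is sufficiently large, then with probability at least $1-Ce^{-x}$,*
$$\|v\|\le C\sqrt{t/N},\qquad \sqrt{\log p}\,\|v_{T^c}\|_1\le\frac C{c_1}\sqrt t\,\|v\|,\qquad [v]\le\frac{Ct}{\sqrt N},\tag{5}$$
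$$t\le2\hat t_G+2x,\qquad t\vee\hat t_G\le66\|z\|^2+x.\tag{6}$$
*If $G\subseteq\mathcal A$, then also*
$$\|w^\circ-\bar w\|^2+\lambda^2\|z\|^2\le C(s\lambda^2+h\lambda).\tag{7}$$
*The constants $C$ in this lemma do not depend on $c_1$.*

*Proof.* We drop the subscript $G$. Comparing the population objective at $w^\circ$ and at $0$ gives $\|\Sigma^{1/2}(w^\circ-\bar w)\|^2\le\kappa$. Thus $\|w^\circ\|\le C$ and
$$|T|\le4\|z\|^2\le4\kappa^2N/c_1^2.$$
So $t/N$ is as small as we wish when $c_1$ is large and $c_0$ is small.

*The score.* Put $e=y-Xw^\circ$ and $\xi=X^\top e/N-\lambda z$, which has mean zero. Each pair $(x_i,e_i)$ is jointly Gaussian, with $1\le\mathbb Ee_i^2\le C$. Write $x_i=e_i\gamma_i+\tilde x_i$, where $\gamma_i$ is deterministic with $\|\gamma_i\|\le C$, and $\tilde x_i$ is independent of $e_i$ with covariance at most $\Sigma$. Then
$$\xi=\frac1N\sum_i(e_i^2-\mathbb Ee_i^2)\gamma_i+\frac1N\sum_ie_i\tilde x_i.\tag{8}$$

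By Bernstein's inequality in Hilbert space (Pinelis and Sakhanenko, 1986), an average of $N$ independent centered vectors with uniformly sub-exponential norms has norm at most $C(\sqrt{x/N}+x/N)$, with probability at least $1-2e^{-x}$. This bounds the first term in (8).

Given $e$, the second term is Gaussian with covariance at most $\|e\|^2\Sigma/N^2$. Also $\|e\|^2\le CN$ with probability at least $1-e^{-x}$. Lemma 1 now gives, with probability at least $1-Ce^{-x}$ and for all $q$,
$$|\xi^\top q|\le C[q]/\sqrt N,\qquad\big|\|Xq\|-\sqrt N\|\Sigma^{1/2}q\|\big|\le C[q].\tag{9}$$

*Proof of (5).* The vectors $z$ and $\hat z$ are subgradients of the $\ell_1$-norm at $w^\circ$ and $\hat w$, and
$$\lambda(\hat z-z)=\xi-X^\top Xv/N.\tag{10}$$
By monotonicity, $(\hat z_j-z_j)v_j\ge0$ for all $j$. For $j\notin T$ we have $w_j^\circ=0$, so $(\hat z_j-z_j)v_j\ge|v_j|/2$. Multiplying (10) by $v$ yields
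$$\|Xv\|^2/N+\tfrac\lambda2\|v_{T^c}\|_1\le\xi^\top v.\tag{11}$$
For large $c_1$, (9) and (11) imply
$$\|Xv\|^2/N+\tfrac\lambda4\|v_{T^c}\|_1\le C\sqrt{t/N}\,\|v\|.$$
This proves the middle bound in (5), and hence $[v]\le2\sqrt t\|v\|$. Since $t/N$ is small, (9) gives $\|Xv\|^2\ge cN\|v\|^2$. The other two bounds follow, as does $\|Xv\|\le C\sqrt t$.

*Proof of (6).* Let $B=\{j:|\hat z_j-z_j|>1/8\}$, and take $J\subseteq B$ with $|J|\log p\le N$. A unit vector $q$ supported on $J$ has $[q]\le\sqrt t+\sqrt{|J|\log p}$, so $\|Xq\|\le C\sqrt N$. Multiplying (10) by such vectors gives
$$\frac{|J|}{64}\le\|(\hat z-z)_J\|^2\le\frac C{c_1^2}\Big(\frac t{\log p}+|J|\Big).$$
For large $c_1$, this forces $|J|\le t/(2\log p)<\lfloor N/\log p\rfloor$. Therefore $B$ has no subset of size $\lfloor N/\log p\rfloor$. We may then take $J=B$, which gives $|B|\le t/2$. Now (6) follows from
$$|T|\le\hat t+|B|,\qquad \hat t\le64\|z\|^2+|B|,\qquad |T|\le4\|z\|^2.$$

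*Proof of (7).* Let $d=w^\circ-\bar w$, and let $S$ be the support of $\beta$. Then $\|\bar w_{S^c}\|_1\le h$. Comparing the population objective at $w^\circ$ and at $\bar w$ gives
$$\tfrac12\|\Sigma^{1/2}d\|^2\le\lambda(\|\bar w\|_1-\|w^\circ\|_1)\le\lambda\sqrt s\,\|d\|+\lambda h.$$
Together with $\lambda\|z\|\le\kappa\|d\|$, this proves (7). ∎

Since $h\lambda\le c_1h\lambda_0$ and $h\lambda\le h^2+\lambda^2$, we also have
$$s\lambda^2+h\lambda\lesssim s\log p/N+\psi.\tag{12}$$

### A.2 Proof of Theorem 1

Lemma 2 with $x=\log p$, together with (12), gives $\|\hat w_G-\bar w\|^2\lesssim s\log p/N+\psi$.

Let $\delta^*=\beta-\bar w$, so that $\|\delta^*\|_1\le h$ and $\|\delta^*\|\le2$. Both $X^{(0)\top}y^{(0)}/n_0$ and $X_G^\top(y_G+X_G\delta^*)/N$ have mean $\Sigma\beta$. Each is an average of independent vectors with uniformly sub-exponential coordinates. Bernstein's inequality, applied to each separately, shows that $\delta^*$ is feasible with probability at least $1-C/p$.

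On this event, $d=\tilde\delta-\delta^*$ satisfies $\|d\|_1\le2h$ and $\|X_Gd\|^2/N\le4c_2h\lambda_0$. Lemma 1 with $E=\{0\}$ and $t=x=\log p$ gives
$$\|d\|^2\lesssim h\lambda_0+h^2\log p/N\lesssim h\lambda_0.$$
Also $\|d\|\le2h$. Hence $\|d\|^2\lesssim\psi$, and the triangle inequality completes the proof. ∎

## Appendix B. Proofs in Section 3

Write $|v|_*=\|X^{(0)}v\|/\sqrt{n_0}$. Let $Z=X^{(0)\top}\epsilon^{(0)}/n_0=Z'+Z''$, where the two parts correspond to $\epsilon'$ and $\epsilon''$.

### B.1 Proof of Theorem 2

Set $x=1+\log L+u\le3c_0n_0$. Fix $G$ and use the notation of Lemma 2. For an admissible $\delta$, put
$$q=w^\circ-\beta+\delta,\qquad\mu=\lambda_0\|\delta\|_1\le1,$$
so that $\hat w_G+\delta-\beta=q+v$. Each event below has probability at least $1-Ce^{-x}$. We intersect these events over the $L$ sets $G$.

*The vector $q$.* Given $\epsilon^{(0)}$, the vector $Z$ is $N(0,\|\epsilon^{(0)}\|^2\Sigma/n_0^2)$, and we may assume $\|\epsilon^{(0)}\|\le C\sqrt{n_0}$. Lemma 1 with $E=\operatorname{span}(w^\circ-\beta)$ gives, for all $\delta$,
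$$\big||q|_*-\|\Sigma^{1/2}q\|\big|+|Z^\top q|\le C\big(\sqrt{x/n_0}\,\|q\|+\mu\big).\tag{13}$$

*The vector $v$.* The set $T$ is deterministic and Lemma 1 is uniform over vectors. It therefore applies to $v$, however $v$ depends on the primary sample. By (5),
$$|v|_*^2\le C\Big(\|v\|^2+\frac{[v]^2}{n_0}\Big)\le C\Big(\frac tN+\frac{t^2}{n_0N}\Big).\tag{14}$$
Gaussian concentration gives $\|\epsilon'\|\le\rho\sqrt{n_0}+\sqrt{2x}$. Applying Lemma 1 conditionally on $\epsilon'$,
$$|Z'^\top v|\le C\frac{\|\epsilon'\|}{n_0}[v]\le C\Big(\rho+\sqrt{\frac x{n_0}}\Big)\frac t{\sqrt{n_0N}}.$$
Given $X^{(0)}$ and the auxiliary samples, $Z''^\top v$ is centered Gaussian with variance at most $|v|_*^2/n_0$. Hence $|Z''^\top v|\le\sqrt{2x/n_0}\,|v|_*$.

Using $t\le2\hat t_G+2x$ and $\pi(x)\le3x/n_0$, we obtain
$$\|v\|^2+|v|_*^2+|Z^\top v|\le C\{\pi(\hat t_G)+x/n_0\}.\tag{15}$$

*The criterion.* Subtracting $\|\epsilon^{(0)}\|^2/n_0$ from (4) leaves
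$$\Psi(G,\delta)=|q+v|_*^2-2Z^\top(q+v)+c_2\mu+c_3\pi(\hat t_G).$$
Use $\frac12|q|_*^2-|v|_*^2\le|q+v|_*^2\le2|q|_*^2+2|v|_*^2$, together with (13), (15) and $\mu^2\le\mu$. For large $c_2$ and $c_3$,
$$c\|q\|^2+\pi(\hat t_G)-\frac{Cx}{n_0}\le\Psi(G,\delta)\le C\Big\{\|q\|^2+\mu+\pi(\hat t_G)+\frac x{n_0}\Big\}.$$
Apply the left inequality and (15) to the minimizer. The projection does not increase the error. So, for every $G$ and every admissible $\delta$,
$$\|\hat\beta-\beta\|^2\lesssim\|q\|^2+\mu+\pi(\hat t_G)+x/n_0.$$

Choose $G\subseteq\mathcal A$. Take $\delta=\beta-\bar w$ if $h>\lambda_0$, and $\delta=0$ otherwise. By (7) and (12), $\|q\|^2+\mu\lesssim s\log p/N+\psi$. By (6) and (7), $\hat t_G\lesssim s+h\sqrt N+x$. Finally,
$$\pi(s)=\frac sN+\rho r+r^2,\qquad\pi(h\sqrt N)\le\frac{3h}{\sqrt{n_0}}\lesssim\psi+\frac1{n_0}.$$
This proves the theorem. ∎

For Remark 1, condition on the auxiliary samples. Then $v$ is fixed, so $|v|_*\le C\|v\|$ and $|Z^\top v|\le C\sqrt{x/n_0}\|v\|$ with probability at least $1-Ce^{-x}$. Thus (15) holds with $\pi(t)=t/N$.

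### B.2 Two coupling lemmas

In the lower bounds, $\Sigma=I$. The first lemma hides a perturbation of the coefficients inside the noise.

**Lemma 3.** *Let $X$ be an $m\times s$ standard Gaussian matrix, and let $\zeta\sim N(0,b^2I_s)$ and $e\sim N(0,I_m)$, all independent. Put*
$$\epsilon=\begin{cases}X\zeta+(\sigma^2I-b^2XX^\top)^{1/2}e,& b\|X\|\le\sigma,\\ \sigma e,&\text{otherwise}.\end{cases}$$
*Then $\epsilon\sim N(0,\sigma^2I)$ is independent of $X$. On the event $b\|X\|\le\sigma$, the vector $Xw+\epsilon$ depends on $(w,\zeta)$ only through $\theta=w+\zeta$.*

*Proof.* Given $X$, the vector $\epsilon$ is centered Gaussian with covariance $\sigma^2I$ in both cases. The second claim follows from the formula. ∎

We call $b\|X\|\le\sigma$ the *splitting event*. Its probability is controlled by the standard bound
$$P(\|X\|>\sqrt m+\sqrt s+u)\le e^{-u^2/2}.$$
Whenever we use Lemma 3, the coefficients are supported on the first $s$ coordinates, and $X$ consists of those columns of a design. The pairs $(X,e)$ and the remaining columns are drawn independently for each sample to which the lemma is applied. Any coupling of the perturbations $\zeta$ then leaves each sample with its correct law.

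**Lemma 4.** *There are absolute constants $C_0,c_*>0$ with the following property. Suppose that*
$$s\ge C_0n_0,\qquad0<100sb^2\le\nu^2,\qquad\frac{n_0\nu^2}{s^2b^2}\Big(1\wedge\frac{\nu^2}{\rho^2}\Big)\le c_*,\tag{16}$$
*where $\nu^2/0=\infty$. Let $U$ be uniform on the unit sphere of $\mathbb R^s$, let $X$ be an $n_0\times s$ standard Gaussian matrix, and let $\epsilon'\sim N(0,\rho^2I)$, all independent. Put $V=(X,\nu XU+\epsilon')$. These variables can be coupled with vectors $\zeta$ and $\theta$ so that:*

1. *$\zeta\sim N(0,b^2I_s)$ is independent of $U$;*
2. *$\theta$ is independent of $V$ and has the same law as $\nu U+\zeta$;*
3. *$P(\theta=\nu U+\zeta)\ge7/8$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the row space of $X$.

*Step 1: transport.* We claim that there is a uniform unit vector $U'$, independent of $V$, with
$$\mathbb E\|\Pi(U-U')\|^2\le\frac{2n_0}s\Big(1\wedge\frac{\nu^2}{\rho^2}\Big).\tag{17}$$
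If $\nu\ge\rho$, take $U'$ independent of everything.

Otherwise we use Talagrand's transport inequality on the sphere (Otto and Villani, 2000). It states that every probability measure $\mu$ on the sphere satisfies
$$W_2^2(\mu,\mathrm{unif})\le\frac{2\,\mathrm{KL}(\mu\|\mathrm{unif})}{s-2}.$$
Given $V$, couple the conditional law of $U$ optimally with the uniform law. The coupling can be chosen measurably (Villani, 2009, Corollary 5.22). The expected divergence is the mutual information, and
$$I(U;V)\le\frac{\mathbb E\|\nu XU\|^2}{2\rho^2}=\frac{n_0\nu^2}{2\rho^2}.$$
This proves (17).

Put $A=\Pi U$ and write $U=A+\sqrt{1-\|A\|^2}\,\omega$. Given $(V,A)$, the vector $\omega$ is uniform on the unit sphere of $\ker X$. Draw $A'$ from the conditional law of $\Pi U'$ given $(V,A)$, conditionally independently of $\omega$. Then (17) bounds $\mathbb E\|A-A'\|^2$. Given $V$, the vector $A'$ is distributed as the projection of a uniform unit vector.

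*Step 2: fixing the angle.* Let $g\sim N(0,I_s)$ be independent of all of the above. Define
$$R=\|\nu e_1+bg\|,\qquad\alpha=\frac{\nu+bg_1}{R},\qquad\gamma=\frac{\alpha-A^\top A'}{\sqrt{(1-\|A\|^2)(1-\|A'\|^2)}},$$
and let $\bar\gamma$ be $\gamma$ clipped to $[-1,1]$. Draw $\omega'$ uniformly among the unit vectors of $\ker X$ with $\omega^\top\omega'=\bar\gamma$. Put
$$W^*=A'+\sqrt{1-\|A'\|^2}\,\omega'.$$
Given $(V,A,A',g)$, the vector $\omega$ is uniform, and hence so is $\omega'$. Therefore $W^*$ is uniform on the sphere and independent of $(V,g)$.

If $|\gamma|\le1$, set $W=W^*$. Otherwise, draw $W$ uniformly among the unit vectors with $U^\top W=\alpha$. In both cases $U^\top W=\alpha$.

*Step 3: clipping is rare.* Suppose that $\|A\|,\|A'\|\le1/2$, and let $D$ be the denominator of $\gamma$. Then $A^\top A'-D<0$. Since $\sqrt{1-y^2}$ is 1-Lipschitz on $[0,1/2]$,
$$A^\top A'+D=1-\tfrac12\|A-A'\|^2-\tfrac12\Big(\sqrt{1-\|A\|^2}-\sqrt{1-\|A'\|^2}\Big)^2\ge1-\|A-A'\|^2.$$
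So $|\gamma|\le1$ whenever $0\le\alpha\le1-\|A-A'\|^2$.

With probability at least $1-C/s$, we have $\|g\|^2\le2s$ and $\sum_{j\ge2}g_j^2\ge s/2$. On this event $\alpha\ge0$ and $R\le3\nu/2$, so
$$1-\alpha\ge\frac{1-\alpha^2}2\ge\frac{sb^2}{9\nu^2}.$$
Also $\mathbb E\|A\|^2=\mathbb E\|A'\|^2=n_0/s$. Markov's inequality, (16) and (17) give
$$P(W\ne W^*)\le\frac{8}{C_0}+\frac Cs+18c_*\le\frac18.$$

*Step 4: symmetrization.* Take an independent Haar orthogonal matrix $O$, and replace $(U,W,W^*,X)$ by $(OU,OW,OW^*,XO^\top)$. The law of $(U,X,\epsilon')$ is unchanged. The vector $W^*$ remains uniform and independent of $(V,g)$.

Given $g$, the pair $(U,W)$ is now uniform among pairs of unit vectors with inner product $\alpha$. Hence $(U,RW)$ has the law of $(U,\nu U+bg')$, where $g'$ is an independent standard Gaussian vector. Take $\zeta=RW-\nu U$ and $\theta=RW^*$. ∎

### B.3 Proof of Theorem 3

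It suffices to treat the terms in braces in $\varphi$ separately, each capped at $1\wedge(s\log p/n_0)$. A *block* is a set of $a$ studies with a common coefficient vector. Studies not mentioned have coefficient zero and are independent of everything else.

**The first three terms.** These use independent samples and are standard. For $1\le m\le s$, the sparse Varshamov–Gilbert bound (see Raskutti, Wainwright and Yu, 2011) gives a set $\mathcal V_m$ of $m$-sparse unit vectors with mutual distances at least $1/2$ and $\log|\mathcal V_m|\ge cm\log p$.

Let $\beta$ be uniform on $\nu\mathcal V$, where $\mathcal V\subseteq\mathcal V_m$ and $|\mathcal V|\ge2$. Suppose that the data depend on $\beta$ only through $m'$ observations with noise variance $\sigma^2$. The pairwise Kullback–Leibler divergences are then at most $2m'\nu^2/\sigma^2$. If
$$m'\nu^2\le c\sigma^2\log|\mathcal V|,\tag{18}$$
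every guess of $\beta$ is wrong with probability at least $1/4$. This follows from Fano's inequality, or from Pinsker's when $|\mathcal V|=2$. For $\mathcal V=\mathcal V_m$, the probability is at least $1/2$.

We apply this three times, the first two as in LCL.

- Give one block the coefficient $\beta$. Take $\mathcal V=\mathcal V_s$ and $\nu^2=c(1\wedge s\log p/N)$.
- Set all auxiliary coefficients to zero. Take $\mathcal V=\mathcal V_m$ with $m=1\vee(s\wedge\lfloor h/\lambda_0\rfloor)$, and $\nu=c\sqrt m(h\wedge\lambda_0)$. Then $\|\beta\|_1\le h$ and $\nu^2\asymp\psi\wedge s\lambda_0^2$.
- Take $\mathcal V\subseteq\mathcal V_s$ of size $\lfloor K/a\rfloor\wedge|\mathcal V_s|$, and assign the points of $\nu\mathcal V$ to distinct blocks. Only the primary sample depends on which point is $\beta$. Take $\nu^2=c\log|\mathcal V|/n_0$.

**The last two terms.** Put $R_*=1\wedge(\rho r+r^2)$. By the bounds just proved, we may assume that
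$$R_*\ge C_1(s/N+1/n_0),$$
where $C_1$ is a large constant, chosen last. Since $R_*\le1\wedge(2s/n_0)$, the quantities $s$, $n_0$ and $N/s$ are all at least $C_1/2$. Below, *likely* means having probability that tends to one as $C_1\to\infty$.

Use two blocks, with coefficients $w_1$ and $w_2$. Generate the pooled noise of block $l$ by Lemma 3, with $\sigma=1$, $b=1/(3\sqrt N)$ and perturbation $\zeta_l$. Both splitting events are likely.

We construct a mixture $H_1$ of joint laws in which $\beta=w_1$. The mixture $H_2$ is obtained by exchanging the blocks. There will be a number $\nu$ with $\nu^2\ge cR_*$, and a triple $(V,\theta_1,\theta_2)$ with the same law under $H_1$ and $H_2$. Under $H_l$, the following will hold outside an event of probability $1/4$:

- $\|w_1\|\vee\|w_2\|\le1$;
- the data equal a function of $(V,\theta_1,\theta_2)$ and independent randomness, and this function does not depend on $l$;
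- $\|\theta_1-\theta_2\|\ge\nu$ and $\|\beta-\theta_l\|\le\nu/4$.

These properties imply the theorem. Indeed, for any randomized function $\tilde\beta$ of the triple, there is an $l$ such that $\|\tilde\beta-\theta_l\|\ge\|\theta_1-\theta_2\|/2$ with probability at least $1/2$. Under that $H_l$, with probability at least $1/4$, the parameters are admissible and $\|\hat\beta-\beta\|\ge\nu/4$.

The constant in $\nu^2\ge cR_*$ will not depend on $C_1$. Hence $100sb^2\le\nu^2$ for large $C_1$, and $\|\zeta_l\|\le\nu/7$ is likely.

*Case 1: $s<C_0n_0$.* Here $r^2\le C_0s/N\le R_*/2$, so $\rho r\ge R_*/2$. Generate $\epsilon'$ by Lemma 3 with $\sigma=\rho$, perturbation $\zeta_0$ and scale
$$b_0=\frac{\rho}{(2+\sqrt{C_0})\sqrt{n_0}}.$$
Its splitting event is likely. Draw $\epsilon''\sim N(0,(1-\rho^2)I)$ independently.

Let $w_1,w_2\sim N(0,bb_0I_s)$ and $g,g'\sim N(0,I_s)$ be independent. Under $H_1$, set
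$$\beta=w_1,\qquad\zeta_0=b_0g,\qquad\zeta_1=bg',\qquad\zeta_2=bg.$$
For fixed $w_1,w_2$, the auxiliary samples are mutually independent and (2) holds with $\Gamma=\rho^2I$.

Put $V=\beta+\zeta_0$ and $\theta_l=w_l+\zeta_l$. The $s$ coordinates of $(V,\theta_1,\theta_2)$ are i.i.d. centered Gaussian vectors with covariance
$$\begin{pmatrix}bb_0+b_0^2&bb_0&bb_0\\ bb_0&bb_0+b^2&0\\ bb_0&0&bb_0+b^2\end{pmatrix}.$$
This matrix is unchanged when the blocks are exchanged.

Take $\nu^2=sbb_0\asymp\rho r$. Then $\|\theta_1-\theta_2\|\ge\nu$ is likely. Since $r^2\le C_0/C_1$, the event $\|w_1\|\vee\|w_2\|\le1$ is also likely. All three properties hold.

*Case 2: $s\ge C_0n_0$.* Take $\nu^2=c'R_*$ for a small absolute constant $c'\le1/2$. Since $\nu^2\le2c'(\rho r\vee r^2)$,
$$\frac{n_0\nu^2}{s^2b^2}\Big(1\wedge\frac{\nu^2}{\rho^2}\Big)=9\Big(\frac{\nu^2}{r^2}\wedge\frac{\nu^4}{\rho^2r^2}\Big)\le18c'.$$
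Thus Lemma 4 applies.

Under $H_1$, take $\beta=w_1=\nu U$, $\zeta_1=\zeta$ and $\theta_1=\theta$ from that lemma. Build the primary sample from $V$, independent remaining columns and an independent $\epsilon''$. Let $(w_2,\zeta_2)$ be an independent copy of $(w_1,\zeta_1)$, and put $\theta_2=w_2+\zeta_2$.

Each of $(X,\epsilon')$ and $\zeta$ is independent of $U$. Hence, for almost every $(w_1,w_2)$, the conditional law of the data belongs to $\mathcal P_a$ and has mutually independent auxiliary samples.

The vectors $\theta_1,\theta_2$ are i.i.d. and independent of $V$, so the triple has the required symmetry. The identity $\theta_1=w_1+\zeta_1$ fails with probability at most $1/8$. Finally, $\|w_1-w_2\|\ge1.3\nu$ is likely, and together with $\|\zeta_l\|\le\nu/7$ it gives $\|\theta_1-\theta_2\|\ge\nu$. All three properties hold. ∎

### B.4 Proof of Corollary 1

The lower bound follows from Theorem 3. For the upper bound, integrate the tail in Theorem 2, using $\|\hat\beta-\beta\|\le2$ and $e^{-c_0n_0}\lesssim1/n_0$.

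It remains to obtain the cap. The zero estimator has risk at most one. If $s\log p\le c_0n_0$, use least squares on the primary sample over $s$-sparse vectors in the unit ball. Its error $\Delta$ is $2s$-sparse and satisfies $|\Delta|_*^2\le2Z^\top\Delta$. For $1\le x\le c_0n_0$, Lemma 1 with $E=\{0\}$ gives $\|\Delta\|^2\lesssim(s\log p+x)/n_0$ with probability at least $1-Ce^{-x}$. Its risk is therefore $O(s\log p/n_0)$. Take the best of the three estimators. ∎

## Appendix C. Proofs in Section 4

### C.1 Proof of Theorem 4

The assumptions imply
$$s\to\infty,\qquad\rho r\to0,\qquad\rho^2n_0\to\infty,\qquad\rho\sqrt{n/n_0}\to\infty,\qquad r^2=o(\rho r).$$
For the third relation, multiply $s\log p/n=o(\rho r)$ by $1/n_0=o(\rho r)$ to get $\rho^2s\to\infty$. Fix $\eta\in(0,1)$.

**Lower bound.** Apply Lemma 3 to each auxiliary sample with $b=(1-\eta)/\sqrt n$, and to $\epsilon'$ with $\sigma=\rho$ and $b_0=(1-\eta)\rho/\sqrt{n_0}$. All splitting events hold with probability tending to one. Put $\tau^2=2b(b+b_0)$, which eventually exceeds $Kb^2$.

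For $1\le l\le K$, let $\varsigma\in\{-1,1\}^K$ have its only negative entry at position $l$. Under $H_l$, draw the $s$ coordinates of $(w^{(1)},\dots,w^{(K)})$ independently from $N(0,\tau^2I_K-b^2\varsigma\varsigma^\top)$. With an independent $g\sim N(0,I_s)$, set
$$\beta=w^{(l)},\qquad\zeta_0=b_0g,\qquad\zeta_k=\varsigma_kbg\quad(k\ge1),\qquad\theta_k=w^{(k)}+\zeta_k\quad(k\ge0).$$

Then $\theta_1,\dots,\theta_K$ are i.i.d. $N(0,\tau^2I_s)$. Each coordinate of $\theta_0$ has variance $\tau^2-b^2+b_0^2$. Its covariance with the corresponding coordinate of $\theta_k$ is $\tau^2-b^2-bb_0$ for $k=l$, and $b^2+bb_0$ for $k\ne l$. These two numbers are equal, so the law of $(\theta_0,\dots,\theta_K)$ does not depend on $l$.

On the splitting events, any estimator equals a randomized function $\tilde\beta$ of $(\theta_0,\dots,\theta_K)$. With $\bar\theta=K^{-1}\sum_{l\ge1}\theta_l$,
$$\frac1K\sum_{l=1}^K\|\tilde\beta-\theta_l\|^2\ge\frac1K\sum_{l=1}^K\|\theta_l-\bar\theta\|^2=(2+o_P(1))(1-\eta)^2\Big(1-\frac1K\Big)\rho r,$$
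because the middle expression is distributed as $\tau^2\chi^2_{s(K-1)}/K$.

This lower bound persists if each loss is truncated at $4K\rho r$. For the truncated loss, events of vanishing probability contribute $o(\rho r)$ to the mean. These include failure of a splitting event and coefficients outside the unit ball. Under $H_l$, moreover, $\|\beta-\theta_l\|^2=O_P(s/n)=o_P(\rho r)$. Average over $l$ and let $\eta\to0$.

**Upper bound.** All stochastic orders below are uniform over $\mathcal P^\circ$. Compute $\hat w_k$ by (3), with $c_1\to\infty$ so slowly that $s\lambda^2=o(\rho r)$.

Fix $k$, and let $S$ be a set of size $s$ containing the support of $w^{(k)}$. Since $\Sigma=I$, the vector $w^\circ$ is obtained by soft thresholding $w^{(k)}$. Thus $T\subseteq S$ and $\|w^\circ-w^{(k)}\|^2\le s\lambda^2$. Lemma 2 with $x=s$, together with (9) and (14), gives
$$\sqrt{\log p}\,\|v_{S^c}\|_1\le o_P(1)\sqrt s\,\|v\|,\qquad\frac{\|X^{(k)}v\|^2}n=(1+o_P(1))\|v\|^2,\qquad|v|_*^2=O_P(s/n).$$

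In (8), the first term has norm $O_P(n^{-1/2})$, and $\|e\|^2/n=1+o_P(1)$. Therefore
$$\|\xi_S\|\le(1+o_P(1))\sqrt{s/n},\qquad\|\xi\|_\infty=O_P(\sqrt{\log p/n}).$$
Splitting $\xi^\top v$ in (11) over $S$ and $S^c$ yields $\|v\|\le(1+o_P(1))\sqrt{s/n}$.

Similarly, $\|\epsilon'\|\le(1+o_P(1))\rho\sqrt{n_0}$, and hence
$$|Z'^\top v|\le\|Z_S'\|\,\|v\|+\|Z'\|_\infty\|v_{S^c}\|_1\le(1+o_P(1))\rho r.$$
Also $Z''^\top v=O_P(|v|_*/\sqrt{n_0})=o_P(\rho r)$. For the deterministic vector $q=w^\circ-\beta$, we have $|q|_*=(1+o_P(1))\|q\|$ and $Z^\top q=O_P(\|q\|/\sqrt{n_0})$.

It follows that $Q_k=\|y^{(0)}-X^{(0)}\hat w_k\|^2/n_0$ satisfies
$$\Big|Q_k-\frac{\|\epsilon^{(0)}\|^2}{n_0}-\|\hat w_k-\beta\|^2\Big|\le o_P(1)\|\hat w_k-\beta\|^2+(2+o_P(1))\rho r.\tag{19}$$

Retain study $k$ if
$$Q_l-Q_k\ge(1-\eta)\|\hat w_l-\hat w_k\|^2-(4+\eta)\rho r\qquad\text{for all }l.$$
An informative study has $\|\hat w_k-\beta\|^2=o_P(\rho r)$. By (19), it is retained with probability tending to one.

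Adding the inequalities for two retained studies shows that their squared distance is at most $d^2=(4+\eta)\rho r/(1-\eta)$. By Jung's theorem (Jung, 1901), a set of at most $K$ points with diameter at most $d$ lies in a ball of squared radius $d^2(K-1)/(2K)$. Let $\check\beta$ be the center of the smallest ball containing the retained $\hat w_k$, or zero if there are none. With probability tending to one,
$$\|\check\beta-\beta\|^2\le\Big\{\frac{4+\eta}{2(1-\eta)}\Big(1-\frac1K\Big)+\eta\Big\}\rho r.$$

To pass to expectations, project $\check\beta$ onto the ball of radius $M\sqrt{\rho r}$ around the output $\hat\beta$ of Algorithm 2, run with fixed tuning constants. Theorem 2 gives $\mathbb E\|\hat\beta-\beta\|^4\le C(\rho r)^2$.

If $\beta$ lies in this ball, the projected estimator has error at most $\|\check\beta-\beta\|\wedge2M\sqrt{\rho r}$. Otherwise its error is at most $2\|\hat\beta-\beta\|$, and this case contributes at most $C\rho r/M^2$ to the risk. Divide by $\rho r$ and take the upper limit, then let $M\to\infty$ and $\eta\to0$. ∎

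### C.2 Proof of Theorem 5

**Upper bound.** Split the primary sample into two halves. For every $G$ of size $a$, run Algorithm 1 with the first half. Let $\beta_G$ keep the $s$ entries of its output that are largest in absolute value, which at most doubles the distance to $\beta$. Select the $\beta_G$ with the smallest residual sum of squares on the second half.

Define $|\cdot|_*$, $Z'$ and $Z''$ using the second half. Put $\Delta_G=\beta_G-\beta$ and $x=1+\log L+u$. Each $\Delta_G$ is $2s$-sparse. By Lemma 1 with $E=\{0\}$, we have $|\Delta_G|_*\asymp\|\Delta_G\|$ and
$$|Z'^\top\Delta_G|\le C\Big(\rho+\sqrt{\frac x{n_0}}\Big)\sqrt{\frac{x+s\log p}{n_0}}\,\|\Delta_G\|.$$
Since $\Gamma$ is diagonal, the second half of $\epsilon''$ is independent of the design and the candidates jointly. Hence $|Z''^\top\Delta_G|\le C\sqrt{x/n_0}\,\|\Delta_G\|$.

These bounds hold for all $G$ with probability at least $1-Ce^{-u}$. Comparing residual sums of squares gives
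$$\|\Delta_{\hat G}\|^2\lesssim\min_G\|\Delta_G\|^2+\frac{\rho^2s\log p+x}{n_0}.$$
The proof of Theorem 1 involves only the primary sample and the studies in $G$, so it bounds the minimum.

**Lower bound.** Theorem 3 gives the term $\varphi$. For the other term, assume $\rho>0$ and take $\Gamma=\rho^2I$. Let $\beta$ be uniform on $\nu\mathcal V_s$, with $\nu^2=c\rho^2s\log p/n_0$.

Put $V=(X^{(0)},X^{(0)}\beta+\epsilon')$. Draw $\beta'$ from the posterior of $\beta$ given $V$, conditionally independently of $\beta$. It is a guess of $\beta$ based on $V$, so (18) gives $P(\beta'\ne\beta)\ge1/2$.

Generate one block from $\beta$ and another from $\beta'$, using fresh designs and noise. For each fixed $\beta$, this law belongs to $\mathcal P_a^{\rm adv}$. The pair $(\beta,\beta')$ is exchangeable given $(V,\epsilon'')$. The joint law of the data and the two block coefficients is therefore the same whichever block is the informative one.

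On the event $\beta\ne\beta'$, every estimate is at distance at least $\nu/4$ from one of the two coefficients. For one of the two assignments, the error is thus at least $\nu/4$ with probability at least $1/4$. ∎
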